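# Teaching k no-regret followers in repeated games: a sharp generic exponent and an exponential worst case

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Knobbout and Vreeswijk showed that a teacher who repeats one action comes within $\epsilon$ of its teaching value once a single follower is within $\kappa\epsilon$ of a best response. They proposed mixed teaching strategies and additional players as extensions. We determine what becomes of this linear relation when both extensions are made. The game is known, and the $k$ followers are arbitrary learners with regret at most $R(t)$, where $R$ is a regular sublinear bound of order at least $\sqrt{t\log t}$. Unless nothing beyond the security value can be taught, the optimal worst-case loss after $T$ rounds, relative to the pessimistic Stackelberg value, has order $(R(T)/T)^{1/d}$, where $d$ depends only on the game.

We prove that $d\le k+1$ for almost every game, whatever the numbers of actions. Equality holds on an open set of games as soon as the teacher has $k+1$ actions and each follower has two. Over all games with two followers and at most $n$ actions per player, the largest $d$ is $2^{\Theta(n)}$. Even a constant loss can then require doubly exponentially many rounds, with payoffs in $\{-1,0,1\}$. The lower bounds apply to all adaptive teachers.

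**Categories and Subject Descriptors:** I.2.11 [Artificial Intelligence]: Distributed Artificial Intelligence

**General Terms:** Theory

**Keywords:** Game Theory, Teaching, No-Regret Learning, Lower Bounds

## 1. INTRODUCTION

A player who faces learners can teach them an outcome by holding its own strategy fixed until they adapt. The criterion of Knobbout and Vreeswijk [13] requires this to succeed in time polynomial in $1/\epsilon$, where $\epsilon$ is the payoff the teacher is willing to give up. Their Proposition 2 gives more. For a pure strategy and one follower, the teacher inherits the follower's polynomial up to a constant $\kappa$ in its argument, so the degree does not increase. Among their directions for future research are mixed teaching strategies and games with more players. We ask how much of the guarantee survives there.

Say that a game has *teaching degree* $d$ if the followers' average regret must fall to order $\epsilon^d$ before the teacher can guarantee a loss of at most $\epsilon$. With one follower, $d\le2$. For several no-regret followers we prove the following.

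- With $k$ followers, every game outside a proper algebraic subset has $d\le k+1$ (Proposition 6). The bound does not involve the numbers of actions.
- The value $k+1$ is attained on an open set of games, provided that the teacher has at least $k+1$ actions and each follower at least two (Proposition 4).
- With two followers and at most $n$ actions per player, the largest degree is $2^{\Theta(n)}$ (Propositions 7 and 8). In our examples the teaching value is 1, but guaranteeing $1/2$ takes $2^{2^{\Omega(n)}}$ rounds.

These statements concern the best possible teacher. Proposition 3 shows that, for the regret bounds of Definition 1, no adaptive strategy improves on the order of loss achieved by a fixed mixed action.

## 2. PREVIOUS WORK

In [10], the authors show that a player can approach the Stackelberg value against one no-regret learner, under a mild nondegeneracy assumption. In [14], the authors reduce play against one learner to a one-shot problem with approximate best responses. They obtain a loss of order $\sqrt{R(T)/T}$ and show that this order can be necessary. The same order appears for bimatrix games in [17]. In our terms these are results about $k=1$.

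The closest work on several learners is [9]. Its author shows that the pessimistic Stackelberg value over the followers' coarse correlated equilibria can be guaranteed up to any $\epsilon$ over sufficiently long horizons. We use the same benchmark, and our subject is the exponent with which it can be approached. In [8], the authors study the computation of pessimistic commitments when several followers play a pure Nash equilibrium. Our lower bounds count rounds and hold for teachers with unlimited computing power.

Several of our tools are borrowed. Our followers use Blackwell's approachability strategy [3], which is applied to the design of learners in [1]. They follow a script and fall back on a standard learner, as in [6]. Reading dual variables as deviation plans goes back to [12] and [15]. Semialgebraic proofs of generic properties of games appear in [4]. Repeated squaring is a standard source of doubly exponential bounds, and such bounds are known for the probabilities needed in concurrent reachability games [11]. To our knowledge, the sharp bound $k+1$, the rescaling argument behind it and the exponential degree for two followers are new.

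## 3. BASIC CONCEPTS

Player 0 is the teacher and has a finite action set $A$. Follower $i\in\{1,\dots,k\}$ has a finite action set $B_i$. We write $B=\prod_iB_i$ and $M=\sum_i|B_i|$. The payoffs $u_i:A\times B\to[-1,1]$ are known to everyone and are extended linearly to distributions. The players move simultaneously, randomize independently and observe all past actions.

A *deviation* is a pair $p=(i,c)$ with $c\in B_i$. There are $M$ deviations, and the gain from $p$ is
$$r_p(a,b)=u_i(a,c,b_{-i})-u_i(a,b).$$

The pure consistent strategies of [13] are too broad a target class when there are several followers. If two followers both change their action in the second round, neither faces constant opponents, and neither is constrained afterwards. We therefore use the no-regret subclass, which is also considered in [13].

*Definition 1.* A nondecreasing function $R$ is *admissible* if $R(t)/t$ decreases to 0 and
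$$R(t)\ge32\sqrt{t(M+1+\ln t)}\qquad(t\ge1).$$
A strategy of follower $i$ is an *$R$-learner* if, along every play consistent with it, its mixed actions $y_s$ satisfy
$$\sum_{s\le t}r_{(i,c)}(a_s,y_s,b_{-i,s})\le R(t)\qquad\text{for all }t\text{ and }c\in B_i.$$

For example, $Kt^\alpha$ is admissible when $1/2<\alpha<1$ and $K$ is large enough. The exponential weights algorithm with a decreasing learning rate, which we call Hedge, has regret at most $4\sqrt{t\ln M}$ at every time $t$ [7, Theorem 2.3]. It is thus an $R$-learner for every admissible $R$.

*Definition 2.* For $x\in\Delta(A)$ and $\eta\ge0$, let
$$C_\eta(x)=\{\mu\in\Delta(B): r_p(x,\mu)\le\eta\text{ for all }p\}$$
be the set of the followers' $\eta$-coarse correlated equilibria. It is nonempty, since it contains their Nash equilibria. Put
$$V_\eta=\sup_x\ \min_{\mu\in C_\eta(x)}u_0(x,\mu),\qquad V=V_0,\qquad D(\eta)=V-V_\eta .$$
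We call $V$ the *teaching value*.

With one follower and $x$ restricted to pure actions, $V$ is the value $V_{teacher}$ of [13].

*Definition 3.* The *teaching loss* is
$$\ell(T)=V-\sup\inf\ \mathbb E\Big[\frac1T\sum_{t\le T}u_0(a_t,b_t)\Big],$$
where the supremum is over teacher strategies and the infimum is over profiles of $R$-learners. The *teaching time* $\tau(\epsilon)$ is the least $\tau$ for which some teacher strategy has expected average payoff at least $V-\epsilon$ at every time $t\ge\tau$, against every profile of $R$-learners.

### 3.1 The teaching degree of a game

We use four standard facts of real algebraic geometry [2, 5].

- **(S1)** Sets defined by first-order formulas over the reals are semialgebraic. A formula with one block of $j$ existentially quantified variables and polynomials of degree at most 2 has a quantifier-free equivalent with polynomials of degree $2^{O(j)}$ [2, Theorem 14.16].
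- **(S2)** A semialgebraic set with empty interior lies in the zero set of a nonzero polynomial, and so has measure zero.
- **(S3)** A semialgebraic function on a nonempty open set is continuously differentiable on some open ball in that set.
- **(S4)** A semialgebraic function of $\eta>0$ either vanishes for all small $\eta$, or equals $(c+o(1))\eta^\gamma$ as $\eta\to0$, with $c\ne0$ and $\gamma$ rational.

We also use linear programming duality, which gives
$$\min_{\mu\in C_\eta(x)}u_0(x,\mu)=\max_{\lambda\ge0}\Big[\min_{b\in B}\Big(u_0(x,b)+\sum_p\lambda_pr_p(x,b)\Big)-\eta\|\lambda\|_1\Big].\tag{1}$$

**PROPOSITION 1.** *Either $D$ is identically zero, or $D(\eta)=(c+o(1))\eta^{1/d}$ as $\eta\to0$, for some $c>0$ and some rational $d\ge1$.*

PROOF. By (1), $V_\eta$ is a supremum of nonincreasing affine functions of $\eta$. It is therefore convex, nonincreasing and lower semicontinuous. Hence $D$ is concave and nondecreasing, and it tends to $D(0)=0$ as $\eta\to0$. If $D(\eta_0)>0$, concavity gives $D(\eta)\ge\eta D(\eta_0)/\eta_0$ for $\eta\le\eta_0$. Since $D$ is semialgebraic by (S1), fact (S4) applies, with $0<\gamma\le1$. □

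*Definition 4.* The number $d=d(G)$ is the *teaching degree* of the game $G$. If $D\equiv0$ we put $d(G)=0$.

If the degree is 0, then $V=V_2=\max_x\min_bu_0(x,b)$ is the security value. This is the situation of the "non-teaching game" of [13]. Definitions 2 and 4 make sense for arbitrary real payoffs, and multiplying all payoffs by a positive constant preserves the degree.

Each extension on its own has a mild effect. The following is essentially known [13, 14], and we include it for comparison.

**PROPOSITION 2.** *For any $k$ and any fixed $x$, the left side of (1) is within $O(\eta)$ of its value at $\eta=0$. If $k=1$, then $d(G)\le2$.*

PROOF. For the first claim, use in (1) a vector $\lambda$ that is optimal at $\eta=0$.

For the second, let $X_S$ be the set of $x$ whose set of pure best responses is exactly $S$. For some $S$ and some $\bar x$ in the closure of $X_S$, we have $V=\min_{b\in S}u_0(\bar x,b)$. Fix $x^\circ\in X_S$. Against $(1-\theta)\bar x+\theta x^\circ$, every action outside $S$ loses at least $g\theta$ to the actions in $S$, for a constant $g>0$. Thus $D(\eta)\le2\theta+2\eta/(g\theta)$. Take $\theta=\sqrt\eta$. □

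## 4. CONSTRUCTIONS

We first show that the degree governs the repeated game. We then treat generic games, and finally the worst case.

### 4.1 Teaching and following strategies

**PROPOSITION 3.** *Let $R$ be admissible and $\eta_T=\min\{1,R(T)/(4T)\}$. For every game and every $T$,*
$$D(\eta_T)-\frac{11M}{\sqrt T}\ \le\ \ell(T)\ \le\ D\Big(\frac{R(T)}T\Big).\tag{2}$$
*In a game of degree $d\ge1$ it follows that $\ell(T)=\Theta((R(T)/T)^{1/d})$. If moreover $R(t)=Kt^\alpha$, then $\tau(\epsilon)=\Theta(\epsilon^{-d/(1-\alpha)})$. The implied constants may depend on the game and on $R$.*

PROOF. *The teacher.* Let the teacher play $x$ independently in every round, and let $\mu$ be the expected empirical distribution of $b_1,\dots,b_T$. Since $a_t$ is independent of $b_t$, taking expectations in Definition 1 gives $\mu\in C_{R(T)/T}(x)$. The teacher's expected average payoff is $u_0(x,\mu)$. This proves the upper bound. Because $R(t)/t$ decreases, the same $x$ keeps its guarantee at all later times.

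*A script for the followers.* Fix $T$ and a teacher strategy. Put $\eta=\eta_T$ and $t_0=\lceil\sqrt T\rceil$, and define
$$z(a,b)=\big((r_p(a,b)-\eta)_p,\ u_0(a,b)-V_\eta\big)\in[-3,3]^{M+1}.$$
For every $x$ there is a $\mu$ with $z(x,\mu)\le0$ in all coordinates. By the minimax theorem, for every vector $w\ge0$ there is therefore a $\mu(w)\in\Delta(B)$ with $w\cdot z(a,\mu(w))\le0$ for all $a$.

Set $S_{t_0}=0$. For $t_0<t\le T$, let
$$\mu_t=\mu(S_{t-1}^+),\qquad S_t=S_{t-1}+z(a_t,\mu_t),$$
where $^+$ denotes the coordinatewise positive part. Then
$$\|S_t^+\|_2^2\le\|S_{t-1}^++z(a_t,\mu_t)\|_2^2\le\|S_{t-1}^+\|_2^2+9(M+1).$$
So every coordinate of $S_t$ is at most $3\sqrt{(M+1)t}$.

A *seed* is a vector $\omega\in[0,1]^T$. Let $\beta_t\in B$ be a function of $\mu_t$ and $\omega_t$ that has law $\mu_t$ when $\omega_t$ is uniform. Every fixed seed defines a profile of follower strategies through Algorithm 1.

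> **Algorithm 1** Strategy of follower $i$ for horizon $T$ and seed $\omega$
>
> 1. Play Hedge in rounds $1,\dots,t_0$.
> 2. In rounds $t=t_0+1,\dots,T$, play coordinate $i$ of $\beta_t$. After each round, raise an *alarm* and leave this step if $\sum_{t_0<s\le t}r_p(a_s,b_s)>R(t)/2$ for some deviation $p$ of any follower.
> 3. Play a fresh copy of Hedge forever.

Whatever the other players do, steps 1 and 3 each contribute at most $4\sqrt{t\ln M}$ to the regret at time $t$. Step 2 contributes at most $R(t)/2+2$. The total is at most $R(t)$ by admissibility. Thus Algorithm 1 is an $R$-learner for every seed.

*The teacher's payoff.* Draw the seed uniformly. Given the past and $a_t$, the profile $\beta_t$ has law $\mu_t$. Up to and including the round of an alarm, $b_t=\beta_t$. Moreover,
$$\sum_{t_0<s\le t}r_p(a_s,\mu_s)\le\eta t+3\sqrt{(M+1)t}\le\tfrac38R(t).$$
An alarm at time $t$ therefore requires one of the $M$ martingales
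$$\sum_{t_0<s\le t}\big(r_p(a_s,\beta_s)-r_p(a_s,\mu_s)\big)$$
to exceed $R(t)/8$. Each increment lies, conditionally, in an interval of length 4. By the Azuma–Hoeffding inequality, each such event has probability at most $\exp(-R(t)^2/(512t))\le t^{-2}$. Hence an alarm has probability at most $M/t_0$.

We bound separately the first $t_0$ rounds, the scripted payoffs (by the last coordinate of $S_T$) and the effect of an alarm:
$$\mathbb E\sum_{t\le T}\big(u_0(a_t,b_t)-V_\eta\big)\le2t_0+3\sqrt{(M+1)T}+\frac{2TM}{t_0}\le11M\sqrt T .$$
Some fixed seed also satisfies this bound, and with that seed the followers use no shared randomness. This proves (2).

Finally, $M/\sqrt T=o(R(T)/T)$, so Proposition 1 gives the stated order of $\ell(T)$. The bounds on $\tau(\epsilon)$ follow, because the guarantee of a fixed $x$ persists and because $\ell(t)\le\epsilon$ for all $t\ge\tau(\epsilon)$. □

### 4.2 A chain of followers

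Figure 1 shows how each follower can add one to the degree. The teacher has actions $0,1,2$. It earns $x_0$ if both followers play 0, and $-1$ otherwise.

**Figure 1: The followers' payoffs in the chain game, with $s_j=x_j-1/4$**

| | Follower 2 plays 0 | Follower 2 plays 1 |
|---|---|---|
| **Follower 1 plays 0** | $0,\ 0$ | $0,\ -s_2$ |
| **Follower 1 plays 1** | $-1,\ 0$ | $-s_1,\ 1$ |

At a cost of order $s$, the teacher can create margins $s_1=s_2=s$, which make $(0,0)$ the only equilibrium. With average regret $\eta$, follower 1 can still afford the profile $(1,1)$ with frequency $\eta/s$. Follower 2 gains there, and can spend that gain on playing $(0,1)$ with frequency $\eta/s^2$. The teacher loses about $s+\eta/s^2$, which is at best of order $\eta^{1/3}$. The next proposition makes this precise for longer chains and shows that the effect survives perturbation of all payoffs.

**PROPOSITION 4.** *Suppose that every follower has at least two actions, and let $1\le m\le\min\{k,|A|-1\}$. Then there is a nonempty open set of games of degree exactly $m+1$.*

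PROOF. Number every player's actions from 0, and write $\mathbf 0$ for the profile in which all followers play 0. For $j<m$, let $b^j$ be the profile in which followers $j$ and $j+1$ play 1 and the others play 0. In $b^m$, follower $m$ plays 1 and the others play 0.

We define a reference game. The teacher has $u_0(a,\mathbf0)=\mathbb 1[a=0]$, and $u_0(a,b)=-1$ for $b\ne\mathbf0$. The followers have $u_i(a,b)=-\mathbb 1[b_i\ne0]$, with the exceptions
$$u_j(a,b^j)=\frac1{2m}-\mathbb 1[a=j]\quad(j\le m),\qquad u_{j+1}(a,b^j)=1\quad(j<m).$$
Let $G$ be any game whose payoffs differ from these by less than $1/(16m)$. We show that $d(G)=m+1$. Halving all payoffs then places this open set inside the normalized games.

*The margins.* For $j\le m$ let $s_j(x)=r_{(j,0)}(x,b^j)$. It is within $1/(8m)$ of $x_j-1/(2m)$, so $s_j(x)\le x_j$. The uniform distribution $x^\circ$ on $\{1,\dots,m\}$ has $s_j(x^\circ)\ge1/(4m)$ for all $j$. Let
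$$X=\{x:s_j(x)\ge0\text{ for all }j\le m\},\qquad v=\max_{x\in X}u_0(x,\mathbf0),$$
and let $\bar x$ attain the maximum. For every $x$ and every $b\neq\mathbf0$ we have $u_0(x,b)\le v-1/2$. We claim that
$$u_0(x,\mathbf0)\le v-s_j(x)/4\qquad(x\in X,\ j\le m).\tag{3}$$

Let $e_a$ denote the unit vectors and put $\zeta=\frac12e_0-e_j+\frac1{2m}\sum_{i=1}^me_i$. Its coordinates sum to zero and $\|\zeta\|_1\le2$. Comparison with the reference game gives $s_j(\zeta)\ge-1$, $s_i(\zeta)\ge0$ for $i\ne j$, and $u_0(\zeta,\mathbf0)\ge1/4$. Only coordinate $j$ of $\zeta$ is negative, and $s_j(x)\le x_j$. Therefore $x+s_j(x)\zeta\in X$, which proves (3).

From now on let $\eta=\theta^{m+1}$ with $0<\theta\le1/20$.

*An upper bound on $V_\eta$.* Fix $x$. There are three cases.

1. Some $s_j(x)\le0$. Take the least such $j$. We check that $b^j$ is a Nash equilibrium of the followers. Follower $j$ does not gain by playing 0, and its other deviations are worse than playing 0. If $j<m$, follower $j+1$ earns about 1 and would earn at most about 0 by deviating. Any other deviation lowers the deviator's payoff from about 0 to about $-1$, with one exception. When $j=m\geq2$, follower $m-1$ can move to $b^{m-1}$, but this gains $-s_{m-1}(x)<0$. At $b^j$ the teacher earns at most $v-1/2$.

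2. All margins are positive and one is at least $\theta/2$. Then $\mathbf0$ is a Nash equilibrium, and by (3) the teacher earns at most $v-\theta/8$ there.

3. All margins lie in $(0,\theta/2)$. Put $\mu(b^j)=\theta^{m+1-j}$ and give the remaining mass, which is at least $0.9$, to $\mathbf0$. We check that $\mu\in C_\eta(x)$.
   - The deviation $(1,0)$ gains $\theta^ms_1(x)\le\eta$.
   - For $2\le j\le m$, the deviation $(j,0)$ matters only at $b^j$ and $b^{j-1}$. It gains at most $\theta^{m+1-j}\cdot\frac\theta2-\theta^{m+2-j}\cdot\frac12=0$. For $j>m$ it gains 0.
   - The deviation $(m,1)$ gains at most 0 at every profile in the support of $\mu$.
   - Every other deviation gains at most $-1/2$ at $\mathbf0$ and at most 3 elsewhere, so its average gain is negative.

   Since $x\in X$ and $\mu(b^m)=\theta$, the teacher earns at most $v-\theta/2$.

Thus $V_\eta\le v-\theta/8$.

*A lower bound on $V_\eta$.* Take $x=(1-\theta)\bar x+\theta x^\circ$. Then $u_0(x,\mathbf0)\ge v-2\theta$, and all margins are at least $s=\theta/(4m)$. Let $\mu\in C_\eta(x)$, and put $\pi_j=\mu(b_j\ne0)$ and $\pi_0=0$.

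The gain $r_{(j,0)}(x,b)$ is zero when $b_j=0$. Otherwise it is at least $s$, except at $b=b^{j-1}$ for $2\le j\le m$, where it is at least $-2$. As $\mu(b^{j-1})\le\pi_{j-1}$, we obtain
$$s\pi_j\le\eta+3\pi_{j-1}\qquad(j\le m).$$
By induction, $\pi_j\le\eta(4/s)^j\le(16m)^m\theta$ for $j\le m$. For $j>m$ the gain is at least $1/2$ whenever $b_j\ne0$, so $\pi_j\le2\eta$. Hence $\mu(\mathbf0)\ge1-O(\theta)$ and $V_\eta\ge v-O(\theta)$.

Letting $\theta\to0$ shows that $V=v$, and so $D(\eta)=\Theta(\eta^{1/(m+1)})$. □

### 4.3 Almost all games

One might expect that followers with many actions could form longer chains. We now show that this cannot happen on an open set of games.

By (1), slow teaching is caused by large multipliers $\lambda$. Grouping the multipliers by follower gives only $k$ magnitudes. The next proposition shows that whenever two consecutive magnitudes differ by a factor of more than $1/\theta$, that factor can be reduced to $1/\theta$ by changing the payoffs by $O(\theta)$.

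**PROPOSITION 5.** *For every game $G$ and every $\theta\in(0,1)$ there is a game $G'$, obtained by changing only the followers' payoffs, each by at most $2k^2\theta$, such that*
$$V_{\theta^{k+1}}(G')\ge V(G)-(k+1)\theta .$$

PROOF. Choose $x$ for which $v=\min_{\mu\in C_0(x)}u_0(x,\mu)$ is at least $V(G)-\theta$. Let $\lambda$ be optimal in (1) at $\eta=0$. Write $\lambda_{(i,c)}=L_i\sigma_i(c)$ with $L_i\ge0$ and $\sigma_i\in\Delta(B_i)$, and number the followers so that $L_1\ge\dots\ge L_k$.

For functions on $B$, let $E_i$ be the operator that averages coordinate $i$ according to $\sigma_i$. These operators commute, are idempotent, preserve nonnegativity and do not increase the maximum norm. Put $P_0=I$ and $P_j=E_1\cdots E_j$, and define
$$f=u_0(x,\cdot)-v,\qquad g_i=(E_i-I)u_i(x,\cdot),\qquad F_j=f+\sum_{i>j}L_ig_i\quad(0\le j\le k).$$
Then $|f|\le2$, $|g_i|\le2$ and $E_ig_i=0$. The choice of $\lambda$ says that $F_0\ge0$. Consequently
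$$P_jF_j=P_jF_0\ge0\qquad(0\le j\le k).\tag{4}$$

*Shrinking the multipliers.* Let $N_i=\max\{L_i,1\}$ and $N_{k+1}=1$. Define $\rho_{k+1}=1$, $\rho_0=0$ and
$$\rho_j=\rho_{j+1}\min\Big\{1,\frac{N_{j+1}}{\theta N_j}\Big\}\qquad(j=k,\dots,1).$$
For $1\le j\le k$ we then have
$$\rho_{j+1}N_{j+1}\le\rho_jN_j\le\rho_{j+1}N_{j+1}/\theta,\tag{5}$$
and in particular $\rho_iL_i\le\theta^{-k}$. Put $\gamma_j=\rho_{j+1}-\rho_j\ge0$. Comparing the coefficients of $f$ and of each $g_i$ gives
$$f+\sum_i\rho_iL_ig_i=\sum_{j=0}^k\gamma_jF_j.\tag{6}$$

*Repairing the payoffs.* The right side of (6) may be negative. We change the game so that each $F_j$ is replaced by $P_jF_j$. Let $u_i'(a,b)=u_i(a,b)+w_i(b)$, where
$$w_i=\sum_{j\ge i,\ \gamma_j>0}\frac{\gamma_j}{\rho_iL_i}\,P_{i-1}F_j .$$

Consider one term of this sum. Since $\gamma_j>0$, we have $N_j>1$, and the right inequality in (5) is an equality. As $i\le j$, it follows that $L_i=N_i$ and
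$$\rho_iL_i\ge\rho_jN_j=\rho_{j+1}N_{j+1}/\theta>0 .$$
Also $\gamma_j\le\rho_{j+1}$ and $|F_j|\le2+2(k-j)N_{j+1}\le2kN_{j+1}$. The term is therefore at most $2k\theta$ in absolute value, and $|w_i|\le2k^2\theta$.

In the new game, $g_i$ becomes $g_i'=g_i+(E_i-I)w_i$. Using $(E_i-I)P_{i-1}=P_i-P_{i-1}$ together with (6) and (4), we get
$$f+\sum_i\rho_iL_ig_i'=\sum_{j=0}^k\gamma_j\Big(F_j+\sum_{i=1}^j(P_i-P_{i-1})F_j\Big)=\sum_{j=0}^k\gamma_jP_jF_j\ge0 .$$
Now apply (1) in $G'$ with the multipliers $\rho_i\lambda_{(i,c)}$, whose sum is at most $k\theta^{-k}$. This gives $V_\eta(G')\ge v-k\theta^{-k}\eta$. Take $\eta=\theta^{k+1}$. □

So every game is close to one in which its value can be taught quickly. Where the value is a Lipschitz function of the payoffs, this rules out an open set of games with a larger degree.

**PROPOSITION 6.** *Fix $k$ and the action sets. The games with $d(G)>k+1$ lie in the zero set of a nonzero polynomial in the payoffs. In every other game, $\ell(T)=O((R(T)/T)^{1/(k+1)})$ for all admissible $R$.*

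PROOF. By (S1), $V_\eta(G)$ is semialgebraic jointly in $G$ and $\eta$. By Proposition 1, the set in question is
$$\mathcal B=\{G: D_G(\theta^{k+1})/\theta\to\infty\text{ as }\theta\to0\},$$
which is semialgebraic. By (S2) it suffices to show that $\mathcal B$ has empty interior.

Suppose otherwise. By (S3), $\mathcal B$ contains an open ball $U$ on which $G\mapsto V(G)$ is Lipschitz in the maximum norm, say with constant $\Lambda$. Put $C=2k^2\Lambda+k+2$. The semialgebraic sets
$$U_j=\{G\in U:D_G(\theta^{k+1})\ge C\theta\text{ for all }0<\theta<1/j\},\qquad j=1,2,\dots,$$
cover $U$. One of them has positive measure, so by (S2) it has an interior point $G$.

For small $\theta$, the game $G'$ of Proposition 5 lies in the same $U_j$. But then
$$C\theta\le V(G')-V_{\theta^{k+1}}(G')\le2k^2\Lambda\theta+(k+1)\theta<C\theta,$$
a contradiction. The bound on $\ell(T)$ follows from Proposition 3. □

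By Proposition 4 with $m=k$, the bound $k+1$ cannot be lowered when the teacher has at least $k+1$ actions and each follower has at least two.

### 4.4 Two followers in the worst case

With one follower, the generic bound 2 holds in every game. With two followers, the generic bound 3 can fail by an exponential amount. In our example the followers play a zero-sum game against each other, and its equilibria force the teacher to use probabilities $x_1,x_2,\dots$ with $x_{i+1}<x_i^q$.

*Definition 5.* Let $h\ge1$ and $q\ge2$. In the game $H_{h,q}$ the teacher has actions $0,\dots,h$. Each follower has an action 0 and $h$ blocks of $q$ further actions. The teacher earns 1 if both it and follower 2 play 0, and earns 0 otherwise.

Given $x$, follower 1 chooses a row and follower 2 a column of a block diagonal matrix $Q(x)$, and follower 2 pays the chosen entry to follower 1. Row 0 and column 0 are zero. Block $i$ has $x_i$ on the diagonal, $-1$ directly below the diagonal, $-x_{i+1}$ in the upper right corner and zeros elsewhere. Here $x_{h+1}=0$.

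**Figure 2: Block $i$ of $Q(x)$ for $q=2$**

| | Column 1 | Column 2 |
|---|---|---|
| **Row 1** | $x_i$ | $-x_{i+1}$ |
| **Row 2** | $-1$ | $x_i$ |

The payoffs of pure profiles are obtained by replacing $x_i$ with $\mathbb 1[a=i]$. They all lie in $\{-1,0,1\}$.

**PROPOSITION 7.** *The game $H_{h,q}$ has teaching value 1 and degree $q^h+1$. Moreover, $D(\eta)\ge\eta^{1/(q^h+1)}$ for all $\eta\in(0,1]$.*

PROOF. Write $N=q^h$ and $\eta=\theta^{N+1}$.

*An upper bound on $V_\eta$.* Fix $x$. Suppose that follower 1 plays row 0 and follower 2 plays a mixed action $y$. Both earn 0, and follower 2 is indifferent among its actions. This profile therefore belongs to $C_\eta(x)$ exactly when every entry of $Q(x)y$ is at most $\eta$.

Let $y^i$ be the distribution on block $i$ proportional to $(x_i^{q-1},\dots,x_i,1)$, with normalizing sum $Z_i\ge1$. The only entry of $Q(x)y^i$ that can be nonzero is $(x_i^q-x_{i+1})/Z_i$. There are three cases.

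1. If $x_i^q\le x_{i+1}$ for some $i$, then $y^i$ gives an equilibrium in which the teacher earns 0.
2. If $x_1\ge\theta$, the teacher earns at most $x_0\le1-\theta$ whatever the followers do.
3. Otherwise $x_h^q\le x_1^N<\theta^N$. Let $y$ play 0 with probability $1-\theta$ and $y^h$ with probability $\theta$. Every entry of $Q(x)y$ is at most $\theta^{N+1}=\eta$, and the teacher earns at most $1-\theta$.

Hence $V_\eta\le1-\theta$.

*A lower bound on $V_\eta$.* Let $\theta\le1/2$. Choose $x_1=\theta$ and $x_{i+1}=x_i^q/2$ for $1\le i<h$, and put the remaining mass on action 0. Then $x_0\ge1-2\theta$ and $x_h^q=c\theta^N$, where $c>0$ depends only on $h$ and $q$.

Let $\mu\in C_\eta(x)$ have column marginal $y$. The deviation of follower 2 to action 0 shows that $u_1(x,\mu)\le\eta$. The deviations of follower 1 then show that every entry of $Q(x)y$ is at most $2\eta$.

Let $y_1,\dots,y_q$ be the probabilities of the columns in block $i$, and put $z_j=x_i^jy_j$. Since $x_{i+1}\le x_i^q/2$ and $x_i\le1$, the rows of this block give
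$$z_1\le z_q/2+2\eta,\qquad z_j\le z_{j-1}+2\eta\quad(2\le j\le q).$$
Thus $z_j\le z_q/2+2q\eta$ for all $j$. Taking $j=q$ gives $z_q\le4q\eta$, and hence every $z_j\le4q\eta$. It follows that
$$y_j\le4q\eta/x_h^q=4q\theta/c .$$
So follower 2 plays 0 with probability $1-O(\theta)$, and $V_\eta\ge1-O(\theta)$.

Together the two bounds give $V=1$ and $\theta\le D(\eta)\le O(\theta)$. □

Taking $h=1$ shows that the degree is unbounded even when the teacher has only two actions. Taking $q=2$ gives exponential growth, which is the most that is possible.

**PROPOSITION 8.**

*(a) Every game has degree at most $2^{O(|A|+M)}$. The largest degree of a game with two followers and at most $n$ actions per player is $2^{\Theta(n)}$.*

*(b) Let $R$ be admissible for $H_{h,2}$. Over $T$ rounds of this game, no teacher can guarantee an expected average payoff above*
$$\frac{\ln T}{2^h}+\frac{11(4h+2)}{\sqrt T}$$
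*against all pairs of $R$-learners. In particular, $\tau(1/2)>\exp(2^{h-3})$ for $h\ge8$.*

PROOF. (a) Assume $d\ge1$. By (1), the set $\{(\eta,v):\eta>0,\ v<V_\eta\}$ is defined by existential quantification over the $|A|+M$ variables $(x,\lambda)$, with polynomials of degree at most 2. By (S1) it has a quantifier-free description by finitely many nonzero polynomials of degree $2^{O(|A|+M)}$.

Each point $(\eta,V_\eta)$ with $\eta>0$ lies on the boundary of this set, so one of the polynomials vanishes there. By (S4), a single polynomial does so for all small $\eta$. Substituting $V_\eta=V-D(\eta)$ gives a nontrivial relation $\sum_{i,j}c_{ij}\eta^iD(\eta)^j=0$ with the same degree bound. Its terms of lowest order in $\eta$ must cancel, so $i+j/d=i'+j'/d$ for two distinct pairs of indices. Therefore $d=(j-j')/(i'-i)\le2^{O(|A|+M)}$.

The matching lower bound is given by $H_{h,2}$ with $h=\lfloor(n-1)/2\rfloor$.

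(b) Here $M=4h+2$ and $\eta_T\ge1/T$. By Propositions 3 and 7, the guarantee is at most
$$1-T^{-1/(2^h+1)}+\frac{11M}{\sqrt T}\le\frac{\ln T}{2^h}+\frac{11M}{\sqrt T}.$$
For $h\ge8$ and $T=\lfloor\exp(2^{h-3})\rfloor$, this is less than $1/2$. □

## 5. GENERAL DISCUSSION

Our results concern the teaching half of the criterion of [13]. They apply to any teaching-following strategy that aims at the value $V$ against all $R$-learners, regardless of its following strategy or its rule for switching. In each fixed game, a polynomial learning rate still gives a polynomial teaching time. The degree of that polynomial can, however, be multiplied by $k+1$ on an open set of games, and by an exponential factor in exceptional games.

We stated guarantees in expectation, whereas [13] asks for success with probability $1-\delta$. The exponents are the same. A guarantee with $\delta=\epsilon$ implies an expected loss of at most $3\epsilon$, so the lower bounds carry over. Conversely, by the Azuma–Hoeffding inequality, the upper bound in (2) holds with probability $1-\delta$ after adding $O(\sqrt{\ln(2M/\delta)/T})$ both to the average regret and to the loss.

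The results have three limitations. First, as in targeted optimality, the lower bounds are worst cases over the target class. The followers of Algorithm 1 know the game and are chosen for the given teacher and horizon, so we make no claim about followers that all run Hedge. Second, admissibility excludes regret bounds of order exactly $\sqrt t$. Third, the constant in Proposition 6 depends on the game.

Proposition 5 does have uniform constants, and it can be read as a statement about side payments, an instrument studied in [16]. Adding $2k^2\theta$ to each $w_i$ gives payments between 0 and $4k^2\theta$ per follower and round. If the followers count these payments in their regret, then in every game the teacher earns at least $V-(k+1)\theta$ in expectation, before payments, once their average regret is at most $\theta^{k+1}$. Small payments thus remove the doubly exponential delay of Proposition 8.

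## 6. FUTURE RESEARCH

When the teacher has between 2 and $k$ actions, Proposition 4 gives open sets of degree $|A|$, while Proposition 6 only gives the upper bound $k+1$. We do not know whether $\min\{|A|,k+1\}$ is always the sharp generic bound.

A second question concerns followers without swap regret. Proposition 5 uses the fact that a follower's deviations combine into one mixed action with one magnitude. For swap regret they combine into a Markov chain, which can have several time scales, so the generic degree may depend on the numbers of actions.

Finally, the exact base of the exponential in Proposition 8 is open, as is the question whether Proposition 3 holds for regret of order exactly $\sqrt t$.
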